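# Multilevel Simulation Without the Most Likely Path: Polynomial Cost for Piecewise Linear Networks with Many Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multilevel splitting can lose efficiency exponentially when its levels are not matched to the large deviations of the model. We analyze a multilevel method that needs no such matching, for rare events driven by $n$ i.i.d. bounded random vectors. Its $j$th level is the same problem scaled down to $j$ inputs, and it changes level by inserting a fresh input or deleting a random one. The estimator is unbiased and uses only input samples and values of a scalar score. Our main result concerns any fixed continuous piecewise linear score of the sample mean, as arises in discrete-time fluid networks with many sources over a finite horizon. For all but finitely many attainable thresholds, and a sufficiently large fixed penalty parameter, bounded relative error costs $n^{4+o(1)}$ steps. This follows a pilot run of $n^{5+\delta}$ steps, for any $\delta>0$, that succeeds with probability tending to one. The constants depend on the model, but the exponents do not. For convex polyhedra satisfying a margin condition, we give a nonasymptotic bound free of the dimension. We also obtain asymptotic optimality for the tandem network on which Glasserman, Heidelberger, Shahabuddin, and Zajic showed that splitting fails.**

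***Index Terms*—Large deviations, many sources, Monte Carlo, Poincaré inequality, rare event, splitting.**

## I. Introduction

### A. Background and Summary

Multilevel splitting was taken up in telecommunications in the hope of estimating overflow probabilities for networks too complicated to analyze. It succeeds for essentially one-dimensional models [17]. Glasserman, Heidelberger, Shahabuddin, and Zajic [16] identified two obstacles in higher dimensions. First, the likely route to an intermediate level may differ from the likely route to the target, and the estimator then appears biased. Second, even when the routes agree, atypical entrance states can make the relative variance exponentially large. They exhibited both effects in a two-queue tandem network, and concluded that splitting, like importance sampling, needs a large deviations analysis.

The standard efficiency guarantees do start from such an analysis. Dean and Dupuis [8] construct levels from a subsolution of a Hamilton–Jacobi equation. For Jackson networks this gives polynomial cost, with an exponent that grows with the number of bottlenecks [4]. Importance sampling for a nonconvex set requires its dominating points [29]. Even for an orthant and $d$ independent coordinates, tilting to the dominating point has relative second moment of order $n^{d/2}$. Saddle point estimators [10] do better, but use the transform of the input law and smoothness assumptions.

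Subset simulation and generalized splitting [2], [6] use Markov chain moves, and their cost depends on how fast those chains mix. For discrete inputs under linear constraints, the polynomial algorithms of [11], [18], and [27] have exponents that grow with the number of constraints.

We overcome both obstacles of [16] by changing the multilevel method in two ways. An intermediate level is now a *scaled copy of the whole problem*, so all large levels overflow in the same way. Also, a sample can move down a level by losing a *randomly chosen* input, so it forgets an atypical entrance state. Weights on the levels take the place of cloning. Because earlier inputs can be revised, the necessary conditions of [16] do not apply.

The main result is Theorem 3. For an overflow event defined by any fixed piecewise linear function of the mean of $n$ bounded i.i.d. sources, the work for bounded relative error is $n^{4+o(1)}$ once the weights are tuned. We exclude finitely many thresholds and require one scalar parameter to be large enough. The event may be nonconvex, may have tied dominating points, and may have corners of any codimension. The input law may be discrete. The algorithm is told none of this.

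Section II reduces efficiency to properties of the convex pieces of the event. Section III proves the key property, a Poincaré inequality for arbitrary bounded independent vectors under a convex polyhedral penalty on their sum. Section IV proves the main result and a dimension-free bound for convex events. Section V treats large buffers and the tandem network of [16].

Several ingredients are borrowed. Chains that grow and shrink a configuration go back to [3] and [30]. Level weights, and regeneration at the easiest level, come from simulated tempering [14], [25]. Section II adapts the persistence condition of [32] and the mixture decomposition of [13]. The results closest to Section III that we know of concern pairwise interactions. Negative definite Ising interactions are sampled in [23] at a cost exponential in the trace, and [19] proves a spectral gap for spin systems arising in vector balancing.

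### B. Framework and Notation

Let $X_1,X_2,\dots$ be i.i.d. with a law $\mu$ of bounded support $\mathcal X\subset\mathbb R^d$, and let $S_j=X_1+\dots+X_j$. Each list $x\in\mathcal X^j$ has a bounded measurable *score* $\xi_j(x)$. Given a threshold $b$ and an event $A\subset\{\xi_n\ge b\}$, we wish to estimate $\gamma=\mu^n(A)>0$.

Fix a penalty parameter $\theta>0$, and set $W_0=Z_0=1$ and
$$W_j(x)=\exp\{-\theta j\,(b-\xi_j(x))^+\},\qquad Z_j=\int W_j\,d\mu^j. \tag{1}$$
Choose positive weights $r_0=1,r_1,\dots,r_n$. We run a Markov chain $\mathbf x(t)$ on lists of length at most $n$, starting from the empty list $o$. From a list $x$ of length $j$, one *step* is as follows.

1. With probability $1/2$, propose inserting a fresh draw from $\mu$ at one of the $j+1$ positions, chosen uniformly. Otherwise, propose deleting a uniformly chosen entry. Insertion at $j=n$ and deletion at $j=0$ are rejected.
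2. Accept the proposed list $x'$, of length $j'$, with probability $\min\{1,\ r_{j'}W_{j'}(x')/(r_jW_j(x))\}$.

A step costs at most one input sample and one score evaluation. Let $\tau=\min\{t\ge1:\mathbf x(t)=o\}$. The estimator from one cycle is
$$\hat\gamma=\frac1{r_n}\sum_{t<\tau}\mathbf 1_A(\mathbf x(t)). \tag{2}$$

The chain is reversible for the measure $\nu=\sum_jr_jW_j\mu^j$, and $\nu(\{o\})=1$. From every state it reaches $o$ within $n$ steps with probability bounded below. The regenerative formula therefore gives
$$E\sum_{t<\tau}f(\mathbf x(t))=\nu(f). \tag{3}$$
Since $W_n=1$ on $A$, we have $E\hat\gamma=\gamma$ for every choice of $\theta$ and of the weights.

We measure efficiency by
$$\eta=E[\tau]\,E[\hat\gamma^2]/\gamma^2 .$$
Averaging independent cycles gives relative standard error $\epsilon\le 1$ in $O(\eta/\epsilon^2)$ expected steps. The weights are *$\kappa$-balanced* if $1/\kappa\le r_jZ_j\le\kappa$ for all $j$. By (3), all levels are then visited about equally often, which is the analog of the condition on splitting factors in [16, Th. 3].

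We write $x^{-i}$ for $x$ with its $i$th entry deleted, and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ may change from line to line.

## II. Efficiency: A General Bound

Suppose there are positive functions $W_{p,j}$, $p=1,\dots,m$, called *pieces*, with $W_{p,0}=1$. Let $Z_{p,j}=\int W_{p,j}\,d\mu^j$ and $\pi_{p,j}=W_{p,j}\mu^j/Z_{p,j}$. Assume that, for constants $\Theta,B,K,\alpha\ge1$, the following hold for all $p$ and all lengths up to $n$.

- **(C1)** $\Theta^{-1}\le W_j/\max_pW_{p,j}\le\Theta$.
- **(C2)** $B^{-1}\le W_{p,j}(x)/W_{p,j-1}(x^{-i})\le B$ for all $x$ and $i$.
- **(C3)** Under $\pi_{p,j}$, every square integrable $f$ satisfies $\operatorname{Var}f\le K\sum_iE\operatorname{Var}(f\mid x^{-i})$.
- **(C4)** $Z_{p,l}/Z_l\le\alpha Z_{p,j}/Z_j$ whenever $j\le l$.

Define
$$T(\kappa)=10\,m\,\alpha\,K\,(\kappa B)^4\,\Theta^6\,n^3 .$$

*Theorem 1:* Under (C1)–(C4), any $\kappa$-balanced weights give
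$$\eta\le2\kappa^2(n+1)\,T(\kappa)\,Z_n/\gamma. \tag{4}$$

Condition (C4) says that a piece which matters at a high level already matters at lower ones. It is our form of the consistency requirement of [16]. Condition (C3) says that atypical states within a piece are forgotten. The pieces appear only in the analysis.

*Proof:* The Dirichlet form of the chain is
$$\mathcal E(f)=\frac12\sum_{j=1}^n\frac1j\sum_{i=1}^j\int\min\{r_jW_j(x),\,r_{j-1}W_{j-1}(x^{-i})\}\,(f(x)-f(x^{-i}))^2\,\mu^j(dx).$$
We first show that, with $T=T(\kappa)$,
$$\nu(f^2)\le T\,\mathcal E(f)\qquad\text{whenever } f(o)=0. \tag{5}$$

Let $D_j(x)=j^{-1}\sum_i(f(x)-f(x^{-i}))^2$. By (C1) and (C2), both $W_j(x)/W_{j-1}(x^{-i})$ and $Z_j/Z_{j-1}$ lie within a factor $\Theta^2B$ of one. Hence $r_j/r_{j-1}\le\kappa^2\Theta^2B$, and
$$\sum_jr_j\int W_jD_j\,d\mu^j\le2\kappa^2\Theta^4B^2\,\mathcal E(f). \tag{6}$$

Fix $p$. Put $\bar f_j=\pi_{p,j}(f)$ and $d_j=\pi_{p,j}(D_j)$, with $\bar f_0=d_0=0$. Since $f(x^{-i})$ does not depend on $x_i$, (C3) gives $\operatorname{Var}_{\pi_{p,j}}f\le Knd_j$. By (C2), the law of $x^{-i}$ under $\pi_{p,j}$ has density at most $B^2$ with respect to $\pi_{p,j-1}$. Write
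$$f(x)-\bar f_{j-1}=[f(x)-f(x^{-i})]+[f(x^{-i})-\bar f_{j-1}],$$
average over $i$, and integrate against $\pi_{p,j}$. This gives
$$(\bar f_j-\bar f_{j-1})^2\le2d_j+2B^2Kn\,d_{j-1}.$$
By the Cauchy–Schwarz inequality,
$$\pi_{p,l}(f^2)=\bar f_l^{\,2}+\operatorname{Var}_{\pi_{p,l}}f\le5B^2Kn^2\sum_{j\le l}d_j.$$
Balance and (C4) give $r_lZ_{p,l}\le\kappa^2\alpha\,r_jZ_{p,j}$ for $j\le l$. Therefore
$$\sum_lr_l\int W_{p,l}f^2\,d\mu^l\le5\kappa^2\alpha B^2Kn^3\sum_jr_j\int W_{p,j}D_j\,d\mu^j .$$
Sum over $p$, apply (C1) on each side, and use (6). This proves (5).

Let $\mathcal P$ be the transition operator killed at $o$. It is self-adjoint on $L^2(\nu)$ and preserves positivity, so (5) gives $\|\mathcal P\|\le1-1/T$. For a set $F$ not containing $o$, let $N_F$ be the number of visits to $F$ in a cycle. The Markov property and (3) give
$$EN_F^2\le2\sum_{t\ge0}\langle\mathbf 1_F,\mathcal P^t\mathbf 1_F\rangle_\nu\le2T\nu(F). \tag{7}$$
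Thus $E\hat\gamma^2/\gamma^2\le2T/(r_n\gamma)\le2\kappa TZ_n/\gamma$. Finally, $E\tau=\sum_jr_jZ_j\le\kappa(n+1)$. □

The same chain finds its own weights. The *pilot* proceeds through $l=1,\dots,n$. At stage $l$ it sets $r_l=r_{l-1}$ provisionally and runs $s$ groups of $N$ cycles with maximal length $l$. For each group it averages the number of visits to level $l$. It then divides $r_l$ by the median of these averages, stopping with failure if the median is zero.

*Lemma 1:* Assume (C1)–(C4). Let $\kappa=2\Theta^2B$ and $N\ge32\kappa T(\kappa)$. With probability at least $1-ne^{-s/8}-\epsilon$, the pilot returns 2-balanced weights within $\kappa n(n+1)sN/\epsilon$ steps.

*Proof:* If $r_0,\dots,r_{l-1}$ are 2-balanced, the provisional weights are $\kappa$-balanced. The number of visits to level $l$ has mean $r_lZ_l$ by (3), and relative second moment at most $2\kappa T(\kappa)$ by (7). By Chebyshev's inequality, each group average has relative error at most $1/2$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-e^{-s/8}$. In that case the new $r_l$ is 2-balanced.

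The expected number of steps, up to and including the first stage that fails, is at most $nsN\kappa(n+1)$. Markov's inequality completes the proof. □

## III. Mixing Within a Convex Piece

### A. Statement and Preliminaries

In this section $Y_1,\dots,Y_n$ are independent random vectors in $\mathbb R^d$, each with support of diameter at most one, and $S=\sum_iY_i$. An *$(M,\beta)$-penalty* is a nonnegative function that is the maximum of at most $M$ affine functions with gradients of norm at most $\beta$. All constants $C$ in this section are absolute.

*Theorem 2:* There is an absolute constant $\omega_0>0$ such that the following hold for $0<\omega\le\omega_0$, with
$$\Lambda=M\exp\{\beta^2\min(d,\,2\log2n)/\omega^2\}.$$

1. Let $\psi$ be an $(M,\beta)$-penalty, and let $\pi$ be the law of $Y=(Y_1,\dots,Y_n)$ reweighted by $e^{-\psi(S)}$. Then every square integrable $f$ satisfies
$$\operatorname{Var}_\pi f\le\Lambda\,(en)^{C\omega}\sum_iE_\pi\operatorname{Var}_\pi(f\mid Y^{-i}). \tag{8}$$
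2. Let $\zeta$ be the minimum of at most $M-1$ affine functions with gradients of norm at most $\beta/\theta$. If $P(\zeta(S)\ge u+\rho)\ge e^{-\theta\rho/2}$ for some $\rho>0$, then
$$Ee^{-\theta(u-\zeta(S))^+}\le64\Lambda^6\,P(\zeta(S)\ge u). \tag{9}$$

For fixed $d$, $M$, and $\beta$, the constant in (8) is $n^{o(1)}$, because $\omega$ is arbitrary. Part 2 bounds the price of replacing a hard threshold by the soft one in (1).

The proof adds a Gaussian vector to $S$ and shows that the result is nearly log-concave. Duplicating the variables, as for correlation inequalities [15], reduces this to the near positivity of a Fourier integral. The Gaussian plays a role like that of the smoothing parameter of a lattice [26].

Let $G$ be a standard Gaussian vector with density $\varphi$. We use three known facts.

- **(F1)** (Prékopa–Leindler; see [5].) If nonnegative measurable functions satisfy $f_1(y+z)f_2(y-z)\le f_0(y)^2$ for all $y,z$, then $\int f_1\int f_2\le(\int f_0)^2$.
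- **(F2)** (Hargé [20].) If $V$ has density proportional to $\varphi$ times a log-concave function, then $Ef(V-EV)\le Ef(G)$ for convex $f$.
- **(F3)** (See [5].) Let $V$ have density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq\Sigma\succ0$. If $f$ is $L$-Lipschitz for the norm $\langle s,\Sigma s\rangle^{1/2}$, then $Ee^{f(V)-Ef(V)}\le e^{L^2/2}$.

### B. A Positivity Estimate

Fix vectors $v_1,\dots,v_n$ in a Euclidean space of any dimension, and put $\|t\|=\max_i|\langle t,v_i\rangle|$. Define
$$h(x)=\max(|\cos x|,1/4),\qquad H(t)=\prod_ih(\langle t,v_i\rangle),\qquad I_0=\int_{\|t\|\le x_0}H\varphi,$$
where $x_0=\arccos(1/4)\approx1.318$.

*Lemma 2:* If $E\|G\|\le\omega\le1/100$, then $\int_{\|t\|>\sqrt\omega}H\varphi\le C\omega^2I_0$.

*Proof:* The points where $|\cos x|=1/4$, which we call *breakpoints*, divide the line into closed intervals of length greater than $1/2$. On an *arch*, $h=|\cos|$. On a *flat*, $h=1/4$. Assigning an interval to each $\langle t,v_i\rangle$ defines a convex *cell*, on which $H$ is log-concave. The central cell is $\{\|t\|\le x_0\}$.

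Since $\max_i|v_i|\le\omega\sqrt{\pi/2}$, Gaussian concentration gives $E\|G\|^4\le C\omega^4$. By symmetry, (F2), and Markov's inequality, the part of the central cell with $\|t\|>\sqrt\omega$ contributes at most $C\omega^2I_0$.

Now take any other cell $\mathcal C$ of positive volume. Let $\mathcal C'$ consist of its points within $\|\cdot\|$-distance $2\omega$ of the barycenter of $H\varphi\mathbf 1_{\mathcal C}$. By (F2), $\int_{\mathcal C}H\varphi\le2\int_{\mathcal C'}H\varphi$. Let $u=u_{\mathcal C}$ maximize $H\varphi$ on the closed convex set $\mathcal C'$. Put $w_i=\tan\langle u,v_i\rangle$ for arch indices and $w_i=0$ for flat indices, so that $w_i^2\le15$.

For $u+s\in\mathcal C'$, write $x_i=\langle s,v_i\rangle$. Then $|x_i|\le4\omega$, and the optimality of $u$ gives
$$\langle u,s\rangle+\sum_iw_ix_i\ge0.$$
For an arch index,
$$\frac{h(\langle u,v_i\rangle+x_i)}{h(\langle u,v_i\rangle)}=(1-w_i\tan x_i)\cos x_i\le e^{-w_i\tan x_i}\cos x_i .$$
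For a flat index the ratio is $1\le\cos x_i/\cos4\omega$. If there are $k$ flat indices, it follows that
$$(H\varphi)(u+s)\le\frac{H(u)e^{-|u|^2/2}}{\cos^k4\omega}\,(H\varphi)(s)\,e^{R(s)},\qquad R(s)=-\sum_iw_i(\tan x_i-x_i).$$

The probability measure proportional to $H\varphi$ on $\{\|s\|\le4\omega\}$ is symmetric, and satisfies the hypothesis of (F3) with $\Sigma=I+\sum_iv_iv_i^{\top}$. On this set $R$ is odd and has Lipschitz constant at most $|w|\tan^24\omega$ in the corresponding norm. Hence
$$\int_{\mathcal C}H\varphi\le2I_0\,e^{-|u|^2/2}\prod_iq_i,$$
where $q_i=(1+w_i^2)^{-1/2}\exp(\tfrac12w_i^2\tan^44\omega)$ for an arch and $q_i=1/(4\cos4\omega)$ for a flat.

We have $\tan^44\omega<10^{-5}$ and $\log(1+w_i^2)\ge w_i^2/16$. Thus $q_i\le\min\{1,\,1.01\,h(\langle u,v_i\rangle)\}$. In particular, $q_i\le1/2$ if $\langle u,v_i\rangle$ is within $4\omega$ of a breakpoint. Let $N_{\mathcal C}$ count these indices.

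We sum over cells by the Gaussian shift argument used for the dual Sudakov inequality [24]. Symmetry and Jensen's inequality give
$$P(\|G-u\|\le2\omega)\ge e^{-|u|^2/2}P(\|G\|\le2\omega)\ge\tfrac12e^{-|u|^2/2}.$$
The noncentral cells therefore contribute at most
$$4I_0\,E\sum_{\mathcal C}2^{-N_{\mathcal C}}\,\mathbf 1\{\|G-u_{\mathcal C}\|\le2\omega\}.$$
Suppose exactly $N$ of the numbers $\langle G,v_i\rangle$ are within $2\omega$ of a breakpoint. Then at most $2^N$ cells contribute to this sum, and each has $N_{\mathcal C}\ge N$. So the sum is at most one. It vanishes unless $\|G\|\ge x_0-2\omega>1$, which has probability at most $C\omega^4$. □

*Lemma 3:* Let $\varepsilon_i$ be independent fair signs and $V=\sum_i\varepsilon_iv_i$. If $E\|G\|\le\omega\le\omega_0$, with $\omega_0$ small enough, and $\lambda\in\mathbb R^n$ has $|\lambda|^2\le4\omega$, then for all $z$,
$$E\big[e^{\langle\lambda,\varepsilon\rangle}\varphi(z-V)\big]\le\big(1+\tfrac12|\lambda|^2+C\omega^2\big)\,E\varphi(V).$$

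*Proof:* Use $\varphi(y)=\varphi(0)Ee^{\mathrm i\langle G,y\rangle}$ and $|\cosh(a+\mathrm ix)|^2=\cos^2x+\sinh^2a$. The left side is at most
$$\varphi(0)\int\prod_i\big(\cos^2\langle t,v_i\rangle+\sinh^2\lambda_i\big)^{1/2}\varphi(t)\,dt.$$
The product is everywhere at most $H(t)\exp(8\sum_i\sinh^2\lambda_i)\le CH(t)$. For $\|t\|\le\sqrt\omega$ it is at most
$$H(t)\exp\Big(\frac{\sum_i\sinh^2\lambda_i}{2\cos^2\sqrt\omega}\Big)\le H(t)\big(1+\tfrac12|\lambda|^2+C\omega^2\big).$$
By Lemma 2, the integral is at most $(1+\frac12|\lambda|^2+C\omega^2)I_0$. The same lemma gives
$$E\varphi(V)=\varphi(0)\int\prod_i\cos\langle t,v_i\rangle\,\varphi(t)\,dt\ge\varphi(0)(1-C\omega^2)I_0 .\qquad\square$$

### C. Proof of Theorem 2

*Step 1 (smoothing).* Divide all $Y_i$ by $\sigma=\min(d,2\log2n)^{1/2}/\omega$, and rescale the arguments of $\psi$ and $\zeta$ to match. The penalties now have gradients of norm at most $\sigma\beta$. For all $y_i,y_i'$ in the support of $Y_i$,
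$$E\max_i|\langle G,y_i-y_i'\rangle|\le\omega. \tag{10}$$
Let $g=e^{-\psi}$ and $\hat g=g*\varphi$. We have $\langle a_y,z\rangle\le\psi(y+z)-\psi(y)\le\max_a\langle a,z\rangle$, where $a$ ranges over the gradients and $a_y$ is active at $y$. With Jensen's inequality this gives
$$e^{-\sigma\beta\sqrt{2\log M}}\le\hat g/g\le e^{\sigma^2\beta^2/2}. \tag{11}$$
The ratio of these two bounds is at most $Me^{\sigma^2\beta^2}=\Lambda$.

*Step 2 (duplication).* Let $(U_i,F_i)$ be independent pairs, each consisting of a bounded random vector and a bounded random variable. Let $U$ and $F$ be their sums, and let primes denote an independent copy. Set
$$p_0(y)=E\varphi(y-U),\qquad p_\pm(y)=E[e^{\pm F}\varphi(y-U)].$$
Suppose $v_i=(U_i-U_i')/\sqrt2$ and $\lambda_i=F_i-F_i'$ always satisfy the hypotheses of Lemma 3. We have
$$\varphi(y+z-U)\,\varphi(y-z-U')=\varphi\Big(\frac{2y-U-U'}{\sqrt2}\Big)\,\varphi\Big(\sqrt2z-\sum_iv_i\Big).$$
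Exchanging the $i$th pair with its copy preserves the joint law, $U+U'$, and $|\lambda|$, and it reverses the sign of $(v_i,\lambda_i)$. Average over all such exchanges, apply Lemma 3, and undo the averaging. The result is
$$p_+(y+z)\,p_-(y-z)\le E\big[\varphi(y-U)\varphi(y-U')\big(1+\tfrac12|\lambda|^2+C\omega^2\big)\big]. \tag{12}$$

*Step 3 (additive functions).* Let $\hat\pi$ be the law of $Y$ reweighted by $\hat g(S)$. We claim that
$$\operatorname{Var}_{\hat\pi}\sum_if_i(Y_i)\le(1+C\omega)\sum_i\operatorname{Var}_{\hat\pi}f_i(Y_i). \tag{13}$$
Draw $Y,Y'$ independently from $\hat\pi$, and condition on the unordered pairs $\{Y_i,Y_i'\}=\{y_i,y_i'\}$. Put $u_i=(y_i-y_i')/2$ and $\bar y=\sum_i(y_i+y_i')/2$. The signs $\varepsilon_i$ that order the pairs have a symmetric law $\chi$ proportional to
$$\hat g\Big(\bar y+\sum_i\varepsilon_iu_i\Big)\,\hat g\Big(\bar y-\sum_i\varepsilon_iu_i\Big)=(\tilde g*\varphi)\Big(\sum_i\varepsilon_i(u_i,-u_i)\Big).$$
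Here $\tilde g(y,y')=g(\bar y+y)g(\bar y+y')$ is log-concave on $\mathbb R^{2d}$.

For a unit vector $a\in\mathbb R^n$, apply (12) in $\mathbb R^{2d}$ with fair signs, $U_i=\varepsilon_i(u_i,-u_i)$, and $F_i=\sqrt\omega\,a_i\varepsilon_i$. Then $|\lambda|^2\le4\omega$. Each $v_i$ is zero or $\pm\sqrt2(u_i,-u_i)$, and the vectors $\sqrt2(u_i,-u_i)$ have the same inner products as the $y_i-y_i'$. So (10) verifies the other hypothesis.

After reweighting by $\varphi(y-U)\varphi(y-U')$, the vectors $\varepsilon$ and $\varepsilon'$ are still i.i.d. Hence $(\varepsilon_i-\varepsilon_i')^2$ has mean at most two, and
$$p_+(y+z)\,p_-(y-z)\le(1+\omega+C\omega^2)\,p_0(y)^2 .$$
Multiply $p_+,p_-,p_0$ by $\tilde g$ and apply (F1). Since $\chi$ is symmetric,
$$1+\omega E_\chi\langle a,\varepsilon\rangle^2\le\big(E_\chi\cosh(\sqrt\omega\langle a,\varepsilon\rangle)\big)^2\le1+\omega+C\omega^2 .$$
Thus $E_\chi\langle a,\varepsilon\rangle^2\le(1+C\omega)|a|^2$ for every $a$. Taking $a_i=f_i(y_i)-f_i(y_i')$ and averaging over the pairs proves (13).

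*Step 4 (all functions).* We use the induction of [7], also familiar from spectral independence [1]. For centered $f$, put $f_i=E_{\hat\pi}[f\mid Y_i]$. Since $\sum_i\operatorname{Var}f_i=E[f\sum_if_i]$, the Cauchy–Schwarz inequality and (13) give
$$\sum_i\operatorname{Var}f_i\le(1+C\omega)\operatorname{Var}f.$$
Step 3 used only (10) and the fact that $g$ is positive, bounded, and log-concave. These properties survive conditioning on a coordinate.

Let $K_k$ be the best constant in (C3) over all such measures with $k$ coordinates, so $K_1=1$. Average the identity $\operatorname{Var}f=E\operatorname{Var}(f\mid Y_i)+\operatorname{Var}f_i$ over $i$ to obtain
$$\Big(1-\frac{1+C\omega}k\Big)\operatorname{Var}f\le K_{k-1}\frac{k-1}k\sum_iE\operatorname{Var}(f\mid Y^{-i}).$$
For $C\omega_0\le1/2$ this gives $K_n\le\prod_{k<n}(1-C\omega/k)^{-1}\le(en)^{2C\omega}$.

Both $\operatorname{Var}f$ and $E\operatorname{Var}(f\mid Y^{-i})$ are infima of mean squared errors. By (11), passing from $\hat\pi$ to $\pi$ therefore costs at most a factor $\Lambda$, as in [22]. This proves Part 1.

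*Step 5 (hard thresholds).* Take $U_i=Y_i$ and $F_i=0$ in (12). For $\omega_0$ small, the density $p_0$ of $S+G$ satisfies $p_0(y+z)p_0(y-z)\le2p_0(y)^2$. Write $Z(u)$ for the left side of (9). The function $e^{-\theta(u-\zeta(y))^+}$ is jointly log-concave in $(u,y)$, so (F1) and (11) give
$$Z(u)\,Z(u+2s)\le2\Lambda^2Z(u+s)^2 .$$
Therefore $\ell(s)=\log[Z(u)/(2\Lambda^2Z(u+s))]$ satisfies $\ell(2s)\ge2\ell(s)$. The hypothesis gives $\ell(\rho)\le\theta\rho/2$. It follows that $\ell(s)\le\theta s/2$ for all $s=2^{-i}\rho$, $i\ge0$.

Splitting according to whether $\zeta(S)\ge u$ gives $Z(u+s)\le P(\zeta(S)\ge u)+e^{-\theta s}Z(u)$. Let $L=\log(4\Lambda^2)$. For the values of $s$ above,
$$P(\zeta(S)\ge u)\ge Z(u)\,e^{-\theta s/2}\big(2e^{-L}-e^{-\theta s/2}\big).$$
If $\theta\rho/2\ge L$, choose $s$ with $L\le\theta s/2<2L$. The right side is then at least $e^{-3L}Z(u)$, which is (9). Otherwise the hypothesis gives $P(\zeta(S)\ge u)\ge e^{-L}\ge e^{-L}Z(u)$ directly. □

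## IV. Efficiency: Large Number of Sources

### A. Piecewise Linear Networks

Let $X_i$ record the traffic that source $i$ offers on each route in each of finitely many time slots. Dependence across routes and slots is arbitrary. Let capacities and buffers be proportional to the number of sources. Suppose the fluid recursions use only sums, scalar multiples, maxima, and minima. This allows feedback, priorities, and finite buffers. Queue contents and losses per source are then continuous piecewise linear functions of $S_n/n$, with finitely many pieces.

Accordingly, in this section the score of $(X_1,\dots,X_j)$ is $\xi(S_j/j)$, and
$$\gamma=\gamma_n=P(\xi(S_n/n)\ge b).$$
Let $b^*$ be the maximum of $\xi$ on the convex hull of $\mathcal X$. For $b>b^*$ the event is impossible. We write $\asymp$ for equality up to constant factors.

*Theorem 3:* Fix a law $\mu$ of bounded support in $\mathbb R^d$ and a continuous piecewise linear $\xi$. For all but finitely many $b<b^*$ there is a $\theta_0$ such that, for each fixed $\theta\ge\theta_0$, the following hold as $n\to\infty$.

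1. With any 2-balanced weights, $\eta\le n^{4+o(1)}$.
2. For each $\delta>0$, the pilot with $N=\lceil n^{3+\delta/2}\rceil$ and $s=\lceil16\log n\rceil$ returns 2-balanced weights within $n^{5+\delta}$ steps, with probability tending to one.
3. There are $J\ge0$ and an integer $0\le k\le d$ with $\gamma_n\asymp n^{-k/2}e^{-nJ}$.

The integer $k$ reflects the corners of the event and can be as large as $d$. It does not enter the exponent of the cost. Beyond samples and scores, the algorithm needs only an upper bound on $\theta_0$.

To verify (C4) when pieces tie at the exponential scale, we need their exact polynomial order.

*Lemma 4:* If $\psi$ is the maximum of finitely many affine functions, there are a real $J$ and an integer $0\le k\le d$ such that $Ee^{-j\psi(S_j/j)}\asymp j^{-k/2}e^{-jJ}$ for $j\ge1$.

*Proof:* Working in the affine hull of $\mathcal X$, we may assume that $\mu$ has nonsingular covariance. The case of a point mass is trivial.

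Write $\psi(x)=\max(\langle a,x\rangle+a_0)$, where $(a,a_0)$ ranges over a polytope. Let $(a^*,a_0^*)$ maximize $a_0-\log Ee^{-\langle a,X_1\rangle}$ over this polytope, with maximum $J$. Let $E^*$ refer to the law proportional to $e^{-\langle a^*,x\rangle}\mu(dx)$, and let $x^*$ be its mean. The first-order condition says that
$$\Delta(x)=\psi(x)-\langle a^*,x\rangle-a_0^*\ge0$$
vanishes at $x^*$. Moreover,
$$Ee^{-j\psi(S_j/j)}=e^{-jJ}E^*e^{-j\Delta(S_j/j)}.$$
The zero set $F$ of $\Delta$ is a polyhedron containing $x^*$. Let $k$ be its codimension. Hoffman's bound [21] says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Hence $\Delta\asymp\operatorname{dist}(\cdot,F)$.

We use two standard local estimates (compare [31]). A centered random walk $U_j$ in $\mathbb R^q$ with bounded steps and nonsingular covariance satisfies, for some $R$ and all large $j$,
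$$\sup_zP(|U_j-z|\le1)\le Cj^{-q/2},\qquad\inf_{|z|\le\sqrt j}P(|U_j-z|\le R)\ge cj^{-q/2}. \tag{14}$$
No lattice or density assumption is needed. Indeed, take a Schwartz function $f\ge0$, positive on the closed unit ball, whose Fourier transform is supported where the characteristic function of a step has modulus at most $e^{-c|t|^2}$. Fourier inversion and dominated convergence give
$$j^{q/2}Ef(U_j-z)-\phi(z/\sqrt j)\int f\to0$$
uniformly in $z$, where $\phi$ is the limiting Gaussian density. This proves the first bound. That bound makes the contribution of $f$ outside a large ball an arbitrarily small multiple of $j^{-q/2}$, which proves the second.

Apply the first bound in (14) to the projection of $S_j-jx^*$ orthogonal to $F$. Summing over a cover by unit balls gives $E^*e^{-j\Delta(S_j/j)}\le Cj^{-k/2}$. Conversely, by convexity, $j(F-x^*)$ contains at least $cj^{(d-k)/2}$ points of norm at most $\sqrt j$ that are more than $2R$ apart. The second bound at these points gives the matching lower bound. □

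*Proof of Theorem 3:* Every continuous piecewise linear function on $\mathbb R^d$ is a finite maximum of finite minima of affine functions [28]. Write $\xi=\max_{p\le m}\xi_p$ in this way, and define $W_{p,j}$ by (1) with $\xi_p$ in place of $\xi$. Then (C1) holds with $\Theta=1$.

The function $-\log W_{p,j}$ is a maximum of finitely many fixed linear functions of $(S_j,j)$. So (C2) holds with a constant $B$. After scaling $\mathcal X$ to have diameter at most one, Part 1 of Theorem 2 gives (C3) with $K=n^{o(1)}$.

By Lemma 4, $Z_{p,j}\asymp j^{-k_p/2}e^{-jJ_p}$. Let $(J,k)$ be the lexicographically smallest pair $(J_p,k_p)$. Then $Z_j\asymp j^{-k/2}e^{-jJ}$, and
$$Z_{p,j}/Z_j\asymp j^{(k-k_p)/2}e^{-j(J_p-J)}.$$
The right side is eventually nonincreasing. Hence (C4) holds with a constant $\alpha$, and $T(\kappa)\le n^{3+o(1)}$ for fixed $\kappa$. Lemma 1, with $\epsilon=n^{-\delta/4}$, gives Part 2.

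For Parts 1 and 3 it remains to show that $Z_n\le C\gamma_n$ for large $n$. Let $b_p$ be the maximum of $\xi_p$ on the convex hull of $\mathcal X$. We exclude the thresholds $b_1,\dots,b_m$.

Suppose $b_p>b$, and put $\rho=(b_p-b)/3$. Approximating a maximizer by an average of support points shows that $q=P(\xi_p(S_l/l)>b+2\rho)>0$ for some $l$. Divide the sources into blocks of size $l$ and a bounded remainder. By concavity, for large $n$,
$$P(\xi_p(S_n/n)\ge b+\rho)\ge q^{n/l}. \tag{15}$$
If $\theta\ge2\log(1/q)/(l\rho)$, Part 2 of Theorem 2 applies to $\zeta(y)=n\xi_p(y/n)$, with $u=nb$ and margin $n\rho$. At $\omega=\omega_0$ the constant $\Lambda$ is bounded in $n$, so $Z_{p,n}\le C\gamma_n$.

Suppose instead that $b_p<b$. Then $Z_{p,n}\le e^{-\theta n(b-b_p)}$. Since $b<b^*$, some other piece satisfies (15). Thus $Z_{p,n}\le\gamma_n$ once $\theta$ is large enough.

Summing over $p$ gives $\gamma_n\le Z_n\le C\gamma_n$. This proves Part 3, and Part 1 follows from (4). □

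### B. Convex Events in Any Dimension

The constants in Theorem 3 depend on the model. For convex events, such as the simultaneous overload of many links, we obtain a uniform bound. Here $d$, $\mu$, and the constraints may all vary with $n$.

*Theorem 4:* Let $\mathcal X$ have diameter at most one. Let $\xi$ be the minimum of $M$ affine functions with gradients of norm at most one. Suppose that, for some $\rho>0$,
$$P(\xi(S_n/n)\ge b+\rho)\ge e^{-\theta n\rho/2}. \tag{16}$$
Then any 2-balanced weights give
$$\eta\le M^7(2n)^{C(1+\theta^2)},$$
where $C$ is absolute. A pilot whose length obeys the same bound finds such weights with probability at least $1-1/(2n)$.

Some condition like the margin (16) is needed, since deciding whether $\gamma_n>0$ contains integer programming.

*Proof:* An affine function that is at least $b$ throughout $\mathcal X$ affects no $W_j$ and may be dropped. Each remaining function is below $b$ somewhere on $\mathcal X$. Since $\gamma_n>0$, it is also at least $b$ somewhere, and so it stays within one of $b$ on $\mathcal X$.

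We may therefore take $m=\Theta=\alpha=1$ and $B=e^\theta$. Theorem 2 at $\omega=\omega_0$ gives $K\le\Lambda(en)^C$ and $Z_n/\gamma_n\le64\Lambda^6$, with $\Lambda\le(M+1)(2n)^{C\theta^2}$. Apply Theorem 1 and Lemma 1. □

## V. Large Buffers and the Tandem Network

### A. Path Functionals

Now regard the inputs as successive time steps. Let $\bar S_j\in C([0,1],\mathbb R^d)$ be the polygon through the points $(i/j,S_i/j)$, and take the score to be $\xi(\bar S_j)$. Inserting steps at random positions dilates a path while keeping its shape. So the path to a lower level need not be an initial segment of the path to a higher one.

*Theorem 5:* Fix $\mu$ of bounded support, $b$, $\theta$, and a functional $\xi$ that is continuous in the uniform norm. With any 2-balanced weights, $\eta\le e^{o(n)}Z_n/\gamma$. For each $\delta>0$, a pilot of at most $e^{\delta n}$ steps finds such weights with probability tending to one.

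*Proof:* Fix $\epsilon>0$. For an integer $q$, let $y_j\in\mathbb R^{dq}$ have components
$$\big(S_{\lfloor ij/q\rfloor}-S_{\lfloor(i-1)j/q\rfloor}\big)/j,\qquad i=1,\dots,q.$$
For $j\ge q$, the $q$-step polygon with these increments is within $C/q$ of $\bar S_j$. Both paths lie in one compact set of Lipschitz paths, on which $\xi$ is uniformly continuous. Continuous functions on a cube can be approximated uniformly by piecewise linear ones. So for $q$ large there is a continuous piecewise linear $\psi\ge0$ with
$$|\theta(b-\xi(\bar S_j))^+-\psi(y_j)|\le\epsilon\qquad\text{for all }j\ge q.$$
By [28], $\psi=\min_{p\le m}\psi_p$, where each $\psi_p$ is a finite maximum of affine functions. Set $W_{p,j}=e^{-j\psi_p(y_j)}$.

Condition (C1) holds with $\Theta\le Ce^{\epsilon n}$. A deletion changes $jy_j$ by a bounded amount, so (C2) holds with constant $B$. The vector $jy_j$ is a sum of $j$ independent bounded vectors in $\mathbb R^{dq}$, so Theorem 2 gives $K=n^{o(1)}$.

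Cramér's theorem and Varadhan's lemma [9] give $\log Z_{p,j}=-jJ_p+o(j)$ for some $J_p$. Hence (C4) holds with $\alpha\le m\Theta^2e^{o(n)}$. For $\kappa\le2\Theta^2B$ we obtain $T(\kappa)\le e^{16\epsilon n+o(n)}$. Since $\epsilon$ is arbitrary, Theorem 1 and Lemma 1 complete the proof. □

### B. The Tandem Network

Consider two Markovian queues in tandem with traffic intensities $\rho_1,\rho_2<1$. Let $\gamma_k$ be the probability of reaching $A_k=\{Q_1\ge k,\,Q_2\ge k\}$ during a cycle. This is the counterexample of [16, Sec. V]. We use three known facts:

- The stationary probability of $A_l$ is $(\rho_1\rho_2)^l$.
- $\gamma_k=(\rho_1\rho_2)^{k+o(k)}$ [16, Lemma 2].
- The cycle length has an exponentially bounded tail [12].

Uniformize the network and start it empty. Let $X_i\in\mathbb R^3$ be the unit vector indicating an arrival, a potential service at queue 1, or a potential service at queue 2. For a path $(a,s_1,s_2)$ define
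$$q_1=\Gamma(a-s_1),\qquad q_2=\Gamma(a-q_1-s_2),\qquad\xi=\max_{t\le1}\min(q_1(t),q_2(t)),$$
where $\Gamma f(t)=f(t)-\min_{u\le t}f(u)$. This functional is continuous.

Take $n=Lk$ and $b=1/L$ for an integer $L$. Let $A$ be the event that $A_k$ is reached during the first cycle and within $n$ steps. To (2), add the indicator that an independent, ordinarily simulated cycle first reaches $A_k$ after step $n$. The sum is unbiased for $\gamma_k$.

*Corollary 1:* Fix $\theta\ge-\log(\rho_1\rho_2)$ and a sufficiently large $L$. With 2-balanced weights, this estimator is asymptotically optimal in the sense of [16]: its second moment times its expected work is $\gamma_k^{2+o(1)}$.

The result holds for either ordering of the service rates. It thus covers both the inconsistent and the consistent case studied in [16].

*Proof:* Let $V=\max_{i\le n}\min(Q_1(i),Q_2(i))$. Then $V\le n\xi(\bar S_n)\le V+1$, so $A\subset\{\xi(\bar S_n)\ge b\}$. The empty state has positive stationary probability, which gives $P(V\ge l)\le Cn(\rho_1\rho_2)^l$. Therefore
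$$Z_n\le e^\theta\sum_{l=0}^ke^{-\theta(k-l)}P(V\ge l)\le Cn(k+1)(\rho_1\rho_2)^k .$$
For large $L$ and $k$, the added indicator has second moment at most $Ce^{-cn}\le\gamma_k^2$. In particular $\mu^n(A)\sim\gamma_k$, and so $Z_n/\mu^n(A)\le e^{o(k)}$. Each score evaluation takes $O(k)$ operations, and the extra cycle has bounded mean length. Theorem 5 gives the upper bound, and Jensen's inequality gives the lower bound. □

## VI. Concluding Remarks

The dependence on the most likely path found in [16] can be removed when the model can be scaled down and earlier inputs can be revised. For piecewise linear networks with many sources, the remaining tasks are to take the penalty large enough and to visit all levels about equally often. The second task is automatic, and the resulting cost has the same polynomial exponent for every network.

The method requires bounded i.i.d. inputs and a simulator that can rescore an edited input list. The constants in Theorem 3 can be very large, and the exponent four is unlikely to be optimal. For large buffers we have proved subexponential cost only. We report no numerical experiments. Polynomial bounds for large buffers and for steady-state quantities remain open.
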